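# Targeted Advertising Can Overturn the Median Voter Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does competition still pull candidates to the center when they can tell different voters different truths? I study a one-dimensional Downsian election with a continuum of Bayesian voters, quadratic preferences, and positive voter density at the median. Two office-motivated candidates choose unobserved platforms and advertise them with verifiable messages. With public ads, both choose the median in every equilibrium. With targeted ads, convergence remains an equilibrium, but asymmetric mixed equilibria appear beside it. If candidates maximize their odds of winning, every electorate with a bounded density has an evenly contested equilibrium that never elects a platform near the median. In other equilibria, one candidate defeats the median with certainty. Every policy is elected with positive probability in some equilibrium, and the highest such probability is $1-\Theta(x^2)$ for a policy at a small distance $x$ from the median. Finally, any two platform distributions, once shrunk enough toward the median, are approximated by an equilibrium, even if candidates maximize vote share.

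**Keywords:** electoral competition, targeted advertising, verifiable information, polarization

**JEL classification:** D72, D82, D83

## 1. Introduction

Modern campaigns decide, audience by audience, which parts of a program to spell out and which to leave vague. Critics worry that this lets politicians abandon the center without paying for it at the polls. The theory of Hotelling (1929) and Downs (1957) suggests a reply. If candidates cannot lie and voters understand their incentives, a candidate who leaves the center should lose to an opponent who takes the median position and proves it.

Titova (2025) shows that the median is less secure than this reply assumes. In her model, a challenger who sends different verifiable messages to different voters can beat a status quo located at the median. His policy, however, is drawn by nature, and the incumbent does not campaign. There are two reasons to expect the effect to vanish in a full contest. First, as Titova notes, a rival with the same technology may cause information to unravel. Second, her challenger's ads are credible only because they are also sent by challengers whose policies lose for sure. Nobody would choose such a policy.

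This paper shows that the effect survives both objections. Two office-motivated candidates simultaneously choose platforms and ads. An ad may be vague but must be true. Voters have quadratic preferences, see only their own ads, and update by Bayes' rule. There is no valence, turnout decision, or uncertainty about the electorate. I assume a continuum of voters with positive density at the median.

With public ads, the median voter theorem holds (Theorem 1). With targeted ads, convergence is only one equilibrium among many:

- **I.** If candidates maximize their odds of winning and the voter density is at most $\bar f$, there is an evenly contested equilibrium whose winner is always at least $1/(40\bar f)$ from the median (Theorem 2).
- **II.** Under the same objective, there are equilibria in which one candidate beats every platform his opponent could choose. Any policy can be elected with positive probability in this way. For a policy at a small distance $x$ from the median, the probability can be $1-O(x^2)$, and no equilibrium improves on this order (Theorem 3).
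- **III.** Close enough to the median, equilibrium places essentially no restriction on the two platform distributions. This holds for vote-share maximizers as well (Theorem 4).

For an example, let voters be uniform on $[-1,1]$. Candidate 1 chooses $-0.19$ or $0.05$ with equal probability. He reveals his choice to everyone except the voters in $[-0.86,-0.51]$. Candidate 2 chooses $-0.05$, $0.20$ or $0.21$ with probabilities $\frac12,\frac14,\frac14$, and tells the voters in $[0.66,1]$ nothing about his choice. Whenever it is true, he tells the voters in $[-0.51,-0.38]$ that his platform is "$-0.05$ or $0.20$," and those in $[-1,-0.86]$ that it is "$-0.05$ or $0.21$." In all other cases he reveals it. Candidate 1's vote shares are:

| | $x_2=-0.05$ | $x_2=0.20$ | $x_2=0.21$ |
|---|---|---|---|
| $x_1=0.05$ | **50.5%** | 49.75% | 49.5% |
| $x_1=-0.19$ | 44% | **50.25%** | **50.5%** |

The ads have created a majority cycle on a line. Every platform wins half the time, so candidates are willing to choose the extreme platforms that make their vague ads credible. Those ads in turn let each candidate's moderate platform beat any fully revealed platform. Moving to the median therefore does not pay.

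The communication protocol comes from Grossman (1981) and Milgrom (1981). Its use to persuade voters on opposite sides of the median is due to Titova (2025). Pooling a bad state with a good one at just persuasive odds is the logic of Kamenica and Gentzkow (2011). The device of a randomly chosen target audience, which I use in Theorem 3, appears in Salcedo (2019). These papers have one sender and an exogenous state.

Competitive disclosure in elections is studied by Schipper and Woo (2019) and by Janssen and Teteryatnikova (2015, 2017). Schipper and Woo obtain full-information outcomes under microtargeting, with given positions and a cautious form of rationalizability. Janssen and Teteryatnikova focus on whether a party may disclose its rival's position, and their 2015 paper also allows positions to be chosen.

Earlier links between targeted information and divergence use ingredients that are absent here: turnout (Glaeser, Ponzetto and Shapiro, 2005), media networks (Prummer, 2020), false reports (Grossman and Helpman, 2019), and costly attention to news about valence (Hu, Li and Segal, 2021). To my knowledge, it has not been shown before that private delivery of true statements is enough by itself.

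The results strengthen the case for publishing political ads. Secrecy changes which platforms are offered as well as which one wins, and a ban on false statements does not prevent this.

## 2. Model

There are two candidates (he) and a unit mass of voters (she). The policy space is $X=[-1,1]$. A voter is identified with her bliss point $v\in X$, and bliss points have distribution function $F$. The following assumption is maintained throughout.

**Assumption 1.** $F$ is continuous, $F(0)=\frac12$, and $F$ has a derivative $f>0$ at $0$.

Voter $v$ gets $-(v-x)^2$ from voting for a candidate with platform $x$. I normalize this payoff to
$$\alpha_v(x)=2vx-x^2 .$$
Under full information, the platform closer to $0$ wins a strict majority. The timing is as follows.

1. The candidates move simultaneously. Candidate $i$ chooses a platform $x_i\in X$ and, for each voter, an *ad*, which is a closed subset of $X$ containing $x_i$.
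   - Under **public advertising**, he must send the same ad to all voters.
   - Under **targeted advertising**, his ads may differ across voters.
2. Each voter sees the two ads sent to her and nothing else. Her *score* $s_v$ for a candidate is her expectation of $\alpha_v(x_i)$ given his ad.
3. Each voter votes for the candidate with the higher score, and splits her vote if indifferent. The majority wins, and a fair coin breaks a tie.

I consider two objectives for the candidates: the *odds of winning* and the *expected vote share*. Under either one, payoffs sum to one.

An *equilibrium* consists of independent mixed strategies and voter beliefs with three properties. Each candidate's strategy is optimal. A voter's belief about a candidate depends only on his ad and is supported on that ad. Beliefs follow Bayes' rule on the path. Scores are required to be jointly measurable in $v$ and the candidate's randomization.

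Beliefs are *skeptical* if a voter who sees an off-path ad believes that the platform is the one she likes least in that ad. A candidate *reveals* $x$ by sending $\{x\}$.

Two of my constructions use a variant of Titova's direct strategies. A *direct campaign* consists of a finitely supported platform distribution and, for each voter, a possibly empty subset $M_v$ of its support. The candidate sends $M_v$ if his platform lies in $M_v$, and otherwise reveals it.

A platform $x\in M_v$ may be worth more to voter $v$ than the score $s$ of $M_v$. In that case it lends credibility to the other platforms in the ad. I call the ad *harmless* if, for every such $x$, the voter never assigns the opponent an on-path score in $[s,\alpha_v(x)]$. Lending credibility then costs no votes.

## 3. Analysis

The following lemma reduces the verification of an equilibrium to three conditions.

**Lemma 1.** *Under either objective, two direct campaigns and skeptical beliefs form an equilibrium of the targeted advertising game if*

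1. *every ad $M_v$ is harmless;*
2. *all platforms in a candidate's support give him the same payoff;*
3. *no platform outside his support gives him more when revealed to all voters.*

**Proof.** Suppose a candidate chooses $y$. He can send voter $v$ the ad $M_v$ if $y\in M_v$, and every other available ad scores at most $\alpha_v(y)$. His payoff is nondecreasing in his scores. If $y$ is outside his support, it lies in no $M_v$, so revealing it is optimal and condition 3 applies. If $y$ is in his support, he can raise a score only by revealing $y$ to a voter who values it above $M_v$. By condition 1 this changes no vote, so condition 2 applies. ∎

### Public Advertising

The benchmark rests on the familiar fact that risk-averse voters with a common belief prefer the median to any lottery (Shepsle, 1972).

**Theorem 1.** *Under either objective, both candidates choose $0$ with probability one in every equilibrium of the public advertising game. Both games have an equilibrium with this outcome.*

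**Proof.** On the path, voters share a belief about candidate $i$. If it has mean $e$ and second moment $q$, then $s_v=2ve-q$. If $q>0$, the score is negative whenever $ve\le0$ and whenever $v$ is near $0$, hence for a strict majority. If $q=0$, all scores are zero.

By choosing and revealing $0$, the opponent therefore secures at least $\frac12$. He secures strictly more unless $\mathbb E[x_i^2]=\mathbb E[q]=0$. Since payoffs sum to one, both platforms are $0$ almost surely.

For existence, let both candidates choose and reveal $0$, with skeptical beliefs. A deviation to $y$ scores at most $\alpha_v(y)$ with every voter and earns at most $\frac12$. ∎

### Targeted Advertising

The introductory example works in every electorate with a bounded density.

**Theorem 2.** *Suppose candidates maximize their odds of winning and $F$ has a density bounded by $\bar f$. Let $u=1/(200\bar f)$. The targeted advertising game has an equilibrium in which*

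1. *each candidate wins with probability $\frac12$;*
2. *both platforms are always at least $5u$ from the median;*
3. *with probability $\frac12$, the elected platform is at least $19u$ from the median.*

**Proof.**

*Units.* Measure policies in units of $u$, and count voters so that there are $200$ in total. An interval of length $\ell$ then holds at most $\ell$ voters. Let $r(v)=200F(v)-100$ be the *rank* of voter $v$, so that $|v|\ge|r(v)|$.

*Campaigns.* Candidate 1 chooses $-19$ or $5$ with equal probability. Candidate 2 chooses $-5$, $20$ or $21$ with probabilities $\frac12,\frac14,\frac14$. They use direct campaigns with the ads below. Every other $M_v$ is empty.

| Audience | Ranks | Size | Sender | Ad | Score |
|---|---|---|---|---|---|
| $A$ | $[-86,-51)$ | 35 | 1 | $\{-19,5\}$ | $-14v-193$ |
| $B$ | $[66,100]$ | 34 | 2 | $\{-5,20,21\}$ | $(62v-891)/4$ |
| $C_{20}$ | $[-51,-38]$ | 13 | 2 | $\{-5,20\}$ | $(20v-450)/3$ |
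| $C_{21}$ | $[-100,-86)$ | 14 | 2 | $\{-5,21\}$ | $(22v-491)/3$ |

*Harmlessness.* The first score exceeds $\alpha_v(-5)=-10v-25$ when $v<-42$. The other three exceed $\alpha_v(5)=10v-25$ when $v\ge36$, $v<-37.5$ and $v<-52$, respectively. Each inequality holds throughout the relevant audience. All these voters have $|v|\ge38$, so they rank the five platforms monotonically. Their rankings are
$$A:\ -19\succ\text{ad}\succ-5\succ 20\succ 21,\qquad B:\ \text{ad}\succ5\succ-19,$$
$$C_{20},C_{21}:\ -19\succ-5\succ\text{ad}\succ5 .$$
In each audience the opponent reveals his platform, so every ad is harmless.

*Indifference.* The ads change votes, relative to full information, only in contests involving platform $5$.

- Against $-5$, it gains $A$ and loses $B$, and wins with $100+35-34=101$ votes.
- Platform $20$ takes $C_{20}$ from it and wins with at least $87.5+13$ votes.
- Platform $21$ takes $C_{21}$ from it and wins with at least $87+14$ votes.

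Platform $-19$ loses to $-5$ and beats $20$ and $21$, as under full information. Hence every platform wins with probability $\frac12$, and claims 1–3 hold.

*Deviations by candidate 2.* Platform $5$ beats every revealed $y$. Its scores are never below its true values, so it wins if $|y|>5$. If $-5\le y<5$, it has at least $95$ votes under full information and adds $A$. If $y=5$, it wins $A$ and splits the rest.

*Deviations by candidate 1.* Platform $-5$ also beats every revealed $y$.

- If $y<-5$, it keeps all voters $v\ge-5$, a strict majority.
- If $y=-5$, it gets $34+(200-34-27)/2>100$ votes.
- If $-5<y\le5$, it has at least $95$ votes under full information, loses at most the $27$ voters in $C_{20}\cup C_{21}$, and adds the $34$ in $B$.
- If $y>5$, it keeps its full-information majority, because the voters in $C_{20}\cup C_{21}$ prefer their ad to $5$ and hence to $y$.

Every revealed deviation thus wins with probability at most $\frac12$, and Lemma 1 applies. ∎

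The divergence in Theorem 2 is proportional to the dispersion of the electorate, as measured by $1/\bar f$. Under public advertising, dispersion has no effect on platforms.

## 4. The Range of Equilibrium Policies

Theorem 2 exhibits one divergent equilibrium. This section asks which policies can be elected, and how often.

### Winning with Certainty

In Theorem 2, a candidate who moves to the median still wins half the time. Targeting can deny him even that.

**Theorem 3.** *Suppose candidates maximize their odds of winning. There are positive constants $\bar z,c_1,c_2$, depending only on $F$, such that the following hold in the targeted advertising game for every $x\in X\setminus\{0\}$.*

1. *There is an equilibrium in which candidate 2 chooses and reveals the median, and candidate 1 wins with certainty. Candidate 1 would also beat any other choice by candidate 2. His platform is always at least $\min\{|x|,\bar z\}$ from the median, and it equals $x$ with probability at least $1/(1+c_1x^2)$.*
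2. *In every equilibrium, $x$ is elected with probability at most $1-c_2x^2$.*

Thus no policy is ruled out, even one that every voter likes less than the median.

The proof is in the appendix. To see why the order is $x^2$, note that platform $x$ trails the median by a vote share of order $|x|$. Converting a voter requires raising her score by an amount of order $|x|$. Scores are correct on average, so this must be financed by platforms that the voter really does prefer. These must be chosen with probability of order $x^2$.

The difficulty in part 1 is that these supporting platforms must also beat every opponent. They do so by borrowing credibility from each other against centrist opponents, and from $x$ against all others.

### Close Elections

Theorems 2 and 3 concern candidates who care only about winning. In Theorem 3, moreover, the winner passes up votes that he does not need. The next result has neither feature. Given his platform, each candidate sends every voter an ad that maximizes his chance of getting her vote.

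**Theorem 4.** *Let $\nu_1,\nu_2$ be any probability distributions on $[-1,1]$ and let $\varepsilon>0$. For every sufficiently small $h>0$, there is a pair of direct campaigns that is an equilibrium of the targeted advertising game under both objectives, and in which*

1. *the distribution of $x_i/h$ is within $\varepsilon$ of $\nu_i$ in the Prokhorov metric;*
2. *each candidate wins with probability $\frac12$;*
3. *a candidate who deviates to any platform outside his support, the median included, wins with probability below $\varepsilon$ and strictly lowers his expected vote share.*

For instance, one party may almost always stand on the left and the other on the right. Both may also stand on the same side of the median.

The proof, in the appendix, interlaces the two candidates' platforms along the line. Each platform then has a small gap beside it that contains no opposing platform. It can let voters misplace it within that gap at no cost, and the credibility released moves its candidate's other platforms past opposing ones. This is enough to cancel every on-path advantage of being nearer the median, and to build a lead over any platform that voters do not expect.

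## 5. Discussion and Conclusion

When platforms are known only through true but selective ads, publicity guarantees convergence and competition alone does not. I close with three further observations and the limits of the analysis.

### Small Electorates

A continuum of voters is not needed for divergence. Take an odd number of voters, at least eleven, with distinct bliss points and median $0$. Let candidates maximize their odds of winning. Use the campaigns of Theorem 2 with a small unit $u$, and replace platform $5$ by $4$. Let $A$ consist of three left voters, $B$ of three right voters, and $C_{20}$ and $C_{21}$ of one further left voter each.

For small $u$, these voters rank the ads by their means, which are $-7.5$, $7.75$, $10/3$ and $11/3$. The ads are again harmless. Platform $4$ beats $-5$, because $A$ and $B$ cancel and the median voter prefers $4$. Platforms $20$ and $21$ beat $4$ by converting one voter each. The contests involving $-19$ are unchanged.

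Against a revealed platform in $[-5,5]$ that the median voter weakly prefers to it, platform $4$ wins $A$, while $-5$ wins $B$ and loses at most two voters. Against other revealed platforms, each keeps its majority. Lemma 1 applies.

### Exogenous Platforms

The ads in Theorems 2 and 4 remain optimal if nature draws the platforms from the equilibrium distributions, since this only removes deviations. In Theorem 2, platforms $20$ and $21$ beat the more central platform $5$. Equal access to targeting therefore does not ensure the full-information winner when each candidate has evidence only about himself.

### Symmetric Strategies

The game treats the candidates identically, but the divergent equilibria above are asymmetric. For vote-share maximizers this is unavoidable.

In a symmetric equilibrium, voter $v$'s two scores $s_v$ and $s'_v$ are independent and identically distributed. For almost every value of $s_v$, the score $s'_v$ has positive probability of lying in any interval $[s_v,s_v+\epsilon)$. A candidate therefore gains expected votes by revealing his platform whenever $\alpha_v(x_i)>s_v$. It follows that $\alpha_v(x_i)\le s_v$ almost surely, for almost every $v$. The two sides have equal means, so they are equal. Revealing $0$ then earns more than half the expected vote unless the opponent always chooses $0$.

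Theorem 4 with $\nu_1=\nu_2$ shows that this unraveling can fail even when the two platform distributions are nearly identical. I do not know whether symmetric divergent equilibria exist when candidates maximize their odds of winning.

### Limits of the Analysis

The results describe what equilibrium permits, and they do not select divergence over convergence. They use skeptical off-path beliefs and assume that candidates know each voter's preferences. I have not estimated the scale $h$ in Theorem 4, and the constants in Theorem 3 are far from optimal. The largest expected distance from the median that a given electorate can sustain remains open.

## Appendix

Fix $t\in(0,1)$ with $F(-t)\ge0.45$ and $1-F(t)\ge0.45$. The voters $v\le-t$ and $v\ge t$ form the left and right *wings*. The remaining voters form the *center*.

### Proof of Theorem 3

**Step 1: The campaign.** Let $\lambda=t^2/20$. For a small $z\ne0$, set
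$$\rho=2|z|,\qquad \gamma=10f\rho,\qquad \delta=100\gamma\rho/t,\qquad \beta=24\delta/\lambda^2 .$$
Note that $\beta=O(\rho^2)$. Candidate 1 chooses $z$, $t$ and $-t$ with probabilities proportional to $1,\delta,\delta$.

He also draws an independent uniform $\theta\in[0,1)$. Let $U_v$ be $\theta$ plus the quantile of $v$ within her group (left wing, center or right wing), modulo $1$. Each $U_v$ is uniform and independent of the platform. For every $\theta$, the numbers $U_v$ are also spread uniformly across each group.

Let $S,W,N$ be three distinct closed sets that contain all of his platforms. He advertises as follows.

| Platform | To a right-wing voter | To a center voter |
|---|---|---|
| $t$ | $S$ if $U_v<7/8$; otherwise $W$ | $N$ |
| $-t$ | $S$ if $U_v<1/4$; otherwise $N$ | $N$ |
| $z$ | $N$ if $U_v<\beta$; $W$ if $\beta\le U_v<\beta+\gamma$; otherwise $\{z\}$ | $N$ if $U_v<\beta$; otherwise $\{z\}$ |

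For the left wing, exchange $t$ and $-t$. Candidate 2 chooses and reveals $0$, and beliefs are skeptical.

**Step 2: Scores.** For small $|z|$, the following hold with slack that is uniform in $v$ and $y$.

- (a) Wing voters score $S$ above $\alpha_v(y)$ for all $|y|\le\lambda$.
- (b) Wing voters score $W$ above $\alpha_v(y)$ for all $|y|\le\rho$.
- (c) All voters score $N$ above $-\lambda^2/2$.

For (a) and (b) take $v\ge t$, the left wing being symmetric. The score of $S$ is
$$\frac{7\alpha_v(t)+2\alpha_v(-t)}9=\frac{10vt-9t^2}9\ge \frac{t^2}9 ,$$
whereas $\alpha_v(y)\le2\lambda=t^2/10$. This proves (a).

The ad $W$ puts weights $\delta/8$ on $t$ and $\gamma$ on $z$. If $|y|\le\rho\le t/4$, then $\alpha_v(t)\ge vt$, $\alpha_v(y)\le2v\rho$ and $\alpha_v(z)\ge-2v\rho$. Hence
$$\tfrac\delta8\big(\alpha_v(t)-\alpha_v(y)\big)+\gamma\big(\alpha_v(z)-\alpha_v(y)\big)\ge\tfrac{\delta vt}{16}-4\gamma v\rho\ge2\gamma\rho t ,$$
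which proves (b).

The ad $N$ puts weight $\beta$ on $z$ and at most $2\delta$ on $\pm t$. Since $\alpha_v\ge-3$ and $\alpha_v(z)\ge-3|z|$, its score is at least $-3|z|-6\delta/\beta=-3|z|-\lambda^2/4$. This proves (c).

**Step 3: Platforms $\pm t$ beat every revealed $y$.** If $|y|\le\lambda$, every recipient of $S$ votes for candidate 1. These voters have mass at least $0.45(\frac78+\frac14)>\frac12$.

If $y>\lambda$, every voter $v\le\lambda/4$ has $\alpha_v(y)\le y(\lambda/2-y)<-\lambda^2/2$. By (a)–(c), all of candidate 1's scores exceed $-\lambda^2/2$. He therefore gets at least $F(\lambda/4)>\frac12$. The case $y<-\lambda$ is symmetric.

**Step 4: Platform $z$ beats every revealed $y$.** By (b), only $N$ can score below $\alpha_v(z)$, and it reaches mass $\beta$.

If $|y|>\rho$, the midpoint $(y+z)/2$ lies on $y$'s side of $0$, at a distance above $\rho/4$. For small $\rho$, platform $z$ then gets at least $\frac12+f\rho/8-\beta>\frac12$.

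If $|y|\le\rho$, its full-information share is at least $\frac12-2f\rho$ for small $\rho$. When $y\neq z$, one entire wing prefers $y$ under full information, and $W$ converts a fraction $\gamma$ of that wing. When $y=z$, the ad $W$ breaks ties in both wings. Either way it adds at least $0.45\gamma=4.5f\rho$. The share is thus at least $\frac12+2.5f\rho-\beta>\frac12$.

**Step 5: Part 1.** Choose $\bar z\in(0,t)$ so that Steps 1–4 are valid for $0<|z|\le\bar z$. Under skeptical beliefs, candidate 2 can do no better than reveal his platform, so he loses whatever he does. Candidate 1 always wins. The profile is therefore an equilibrium.

If $|x|\le\bar z$, take $z=x$. Its probability is $1/(1+2\delta)=1/(1+8000fx^2/t)$.

If $|x|>\bar z$, take $z=\bar z$ and add $x$ to the support with a small weight. Let it advertise exactly as $t$ does, with $S,W,N$ chosen to contain it. The weight of each of these ads is bounded below uniformly over its recipients, and $|\alpha_v|\le3$. Hence one positive weight, independent of $x$, preserves (a)–(c). Steps 3 and 4 still apply, and $x$ wins as $t$ does. Its probability is a positive constant, which is at least $1/(1+c_1x^2)$ for large $c_1$.

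**Step 6: Part 2.** Take $x>0$, the other case being symmetric. In any equilibrium, some candidate $i$ wins with probability at least $\frac12$. By optimality, so does almost every realization of his strategy. Let $p=\Pr(x_i\ne x)$. A platform other than $x$ is then elected with probability at least $p/2$.

The opponent could choose and reveal $0$, so candidate $i$ must beat that choice with probability at least $\frac12$. Thus, with probability at least $\frac12-p$, we have $x_i=x$ and at least half the voters have $s_v\ge0$. These voters include a mass of at least $G=F(x/4)-\frac12$ with $v\le x/4$.

Fix $v\le x/4$, so that $x-2v\ge2|v|$ and $x-2v>0$. Bayes' rule gives $\mathbb E[\alpha_v(x_i)\mathbf 1(s_v\ge0)]\ge0$. Since $\alpha_v\le v^2$ and $\alpha_v(x)=-x(x-2v)$,
$$\Pr(x_i=x,\ s_v\ge0)\le\frac{pv^2}{x(x-2v)}\le\frac p{2x}.$$
Integrating over $v\le x/4$ gives $(\frac12-p)G\le p/(2x)$. Hence $p\ge xG/(1+2xG)\ge xG/2$. By Assumption 1, $G/x$ is bounded away from zero on $(0,1]$, which proves part 2. ∎

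### Proof of Theorem 4

Assume $\varepsilon<\frac12$. The parameters are fixed in this order: the inner points, $\kappa$, $T$, $\eta$, $\delta$, the integers of Step 3, and finally $h$. Step 5 specifies $\kappa$, $T>8$ and $\delta$. Terms $o(1)$ vanish as $h\to0$.

**Step 1: Platforms.** Choose an odd $K$ and nonzero *inner points* $-1\le z_1<\dots<z_K\le1$. Even indices belong to candidate 1 and odd indices to candidate 2. Choose weights $q_k\in(0,\varepsilon/2)$ and signs $\sigma_k=\pm1$ such that, for each candidate $i$, his weights form a distribution within $\varepsilon/2$ of $\nu_i$ and satisfy $\sum q_k\sigma_k=0$. To do so, take a fine grid, give each candidate's points alternating signs, and approximate $\nu_i/2$ separately on the points of each sign.

Add four *outer points*, assigned by the same parity rule:
$$z_{-1}=-2T,\qquad z_0=-T,\qquad z_{K+1}=T,\qquad z_{K+2}=2T .$$
Call $z_{-1}$ and $z_{K+2}$ *outermost*. Outer points have probability $p_k=\delta<\varepsilon/8$ and sign $\sigma_k=\operatorname{sgn}z_k$. Inner points have probability $p_k=(1-2\delta)q_k$.

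Represent point $k$ by $n$ equally likely *copies*, which are distinct platforms within $h^2$ of $hz_k$. Claim 1 holds for small $h$, and $0$ is in neither support.

From now on, measure policies in units of $h$. Measure masses of voters, and *margins* (vote share minus $\frac12$), in units of $fh/2$. By Assumption 1, the full-information margin of $z$ against $y$ is $\operatorname{sgn}(y-z)(z+y)+o(1)$, uniformly on bounded sets. Define the *deficit*
$$D_{kl}=\max\{0,\,-\operatorname{sgn}(z_l-z_k)(z_k+z_l)\}.$$
It is at most $2|z_k|$, and it weakly decreases as $l$ moves away from $k$ in either direction.

**Step 2: Target gains.** For opposing points $k$ and $l$, the ads will let $k$ take a mass $g_{kl}$ of voters from $l$. Set $g_{kl}=0$ if $l$ is outermost, in which case $D_{kl}=0$ too. Otherwise set
$$g_{kl}=D_{kl}+\Big(\kappa+\frac1{|k-l|}\Big)\mathbf 1(k\text{ is not outermost})+\eta\,\sigma_k\sigma_l\,\mathbf 1(k\text{ is odd}).$$
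For odd $k$ and even $l$, these definitions give
$$D_{lk}-D_{kl}+g_{kl}-g_{lk}=\eta\,\sigma_k\sigma_l. \tag{1}$$

A *pair* $(k,l)$ consists of opposing points with $l$ not outermost. Moving from $k$ past $l$, the next point $d$ belongs to $k$'s candidate. Call it the *lender*. Let $l'$ be the point after $d$, and set
$$\Delta_{kl}=g_{kl}-g_{kl'},$$
where $g_{kl'}=0$ if $l'$ does not exist.

At $\eta=0$, every $\Delta_{kl}$ is positive. For outermost $k$, this is because $D_{kl}$ is positive and strictly decreasing as $l$ moves away. For other $k$, it follows from the term $\kappa+1/|k-l|$. Fix $\eta\in(0,1/(K+3))$ small enough to keep them all positive.

Suppose $k$ is inner. If $d$ is inner, then $\kappa$ cancels and $\Delta_{kl}\le5$. On each side of $k$, exactly one pair has an outer lender, and for it $\kappa\le\Delta_{kl}\le\kappa+4$.

**Step 3: Ads.** For each pair choose positive integers $a,b$ such that
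$$\zeta=\frac{ap_kz_k+bp_dz_d}{ap_k+bp_d}$$
lies in the middle third of the segment between $z_l$ and $z_d$. Let $n$ exceed all these integers.

For each pair reserve $n$ audiences of mass $\Delta_{kl}/a$ each. Take them from the right wing if $l>k$ and from the left wing if $l<k$. The ad for audience $j$ consists of copies $j+1,\dots,j+a$ of $k$ and copies $j+1,\dots,j+b$ of $d$, modulo $n$. All audiences together make up a fraction $O(h)$ of the electorate, so they can be chosen disjoint. The opponent reveals his platform to each of them.

A wing voter's score for such an ad is $2vh(\zeta+O(h))$, with $v$ in original units. She therefore ranks it like a platform at $\zeta+o(1)$. Her ranking of platforms $y$ with $|hy|\le t$ is monotone. No opposing point lies between $\zeta$ and $z_d$, so the ad is harmless.

Each copy of $k$ sends the ad to $a$ audiences. It thereby takes mass $\Delta_{kl}$ from $l$ and from every opposing point between $k$ and $l$, and from no other. Summing over pairs, its total gain against $l$ telescopes to $g_{kl}$.

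Against a revealed $y$ with $|hy|\le t$, a copy of the lender may lose the mass $b\Delta_{kl}/a$ of voters to whom it sends the ad. This requires $y$ to lie in the pair's *exposed interval*, a small fixed neighborhood of the segment between $\zeta$ and $z_d$. Choose that interval to contain no opposing point. If $k$ is inner and $d$ is outer, then $|\zeta|\ge(T-2)/3>T/4$, and we also choose it to avoid $[-T/4,T/4]$. The expected loss from a pair is at most
$$p_d\,\frac ba\,\Delta_{kl}=p_k\Delta_{kl}\frac{|\zeta-z_k|}{|z_d-\zeta|}\le3p_k\Delta_{kl}\frac{|z_d-z_k|}{|z_d-z_l|}. \tag{2}$$

**Step 4: Indifference.** By (1), a copy of an odd point $k$ has margin $\eta\sigma_k\sigma_l+o(1)$ against a copy of an even point $l$. Each sign has probability $\frac12$ for each candidate. So every copy wins with probability exactly $\frac12$ and has expected margin $o(1)$.

To equalize expected margins exactly, use further disjoint audiences. For a pair $(k,l)$, consider an ad made of one copy of $k$ and all copies of $d$, sent in that pair's wing. Since $1/n\le a/b$, its mean lies between $\zeta$ and $z_d$, up to $o(1)$. It is therefore harmless, and it takes its audience from the same opposing points as before, for that one copy only.

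First give each copy of candidate 1 such an audience, with a mass that lifts its expected margin to that of his best copy. Then do the same for candidate 2, giving each copy two audiences of equal mass whose lenders are the two outermost points. A copy that is itself outermost needs only one. These audiences take the same mass from every platform of candidate 1, so they preserve his indifference.

All added masses are $o(1)$, so no on-path winner changes. Conditions 1 and 2 of Lemma 1 now hold under both objectives, and so does claim 2.

**Step 5: Deviations.** Fix a candidate, and suppose that his opponent reveals $y$ with $|hy|\le t$. We bound his losses in (2) by the type of pair.

- Pairs with $k$ and $d$ both inner contribute at most a constant $\Lambda$ that depends only on the inner points.
- Pairs with $k$ inner and $d$ outer contribute nothing if $|y|\le T/4$. Otherwise only one side is exposed, and $3|z_d-z_k|/|z_d-z_l|\le7$, so they contribute at most $7(\kappa+4)$.
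- Pairs with $k$ outer contribute at most $\delta$ times a constant that does not depend on $\delta$.

Set $\kappa=2\Lambda+10$, and define $T$ by $T/4-1=2\Lambda+8+14(\kappa+4)$. Choose $\delta$ so that $8\delta T\le1$ and the third contribution is at most $1$. Outer copies have full-information margin at least $-4T-o(1)$. Their deficits therefore cost at most $1+o(1)$ in expectation.

Now consider an inner copy, before subtracting the losses in (2). If $|y|\le T/4$, its full-information margin is at least $-2-o(1)$. Its pair with an outer lender in the direction of $y$ converts a mass of at least $\kappa$. If $y$ coincides with the copy, the two such pairs break ties worth at least $\kappa$ in total. Its margin is thus at least $\kappa-2-o(1)$. If $|y|>T/4$, its full-information margin is already at least $T/4-1-o(1)$.

Inner copies have total probability at least $\frac12$. Up to $o(1)$, the candidate's expected margin is therefore at least
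$$\tfrac12(\kappa-2)-\Lambda-2=2\qquad\text{if }|y|\le T/4,$$
$$\tfrac12(T/4-1)-\Lambda-2-7(\kappa+4)=2\qquad\text{if }|y|>T/4 .$$
The deviator's expected margin thus falls from $o(1)$ to at most $-2+o(1)$.

Moreover, an inner copy beats $y$ unless $y$ lies in an exposed interval for which its point is the lender. A candidate's points are separated by opposing points, so this happens for at most one of them. The deviator therefore wins with probability at most $2\delta+\max_kq_k<\varepsilon$.

Finally, suppose $|hy|>t$. Inner copies then lead under full information by a share of the electorate that is bounded away from zero. All audiences and all deficits of outer copies are shares of order $h$, so both conclusions hold again.

This proves condition 3 of Lemma 1 under both objectives. Revealing is optimal for a platform outside the support, so it also proves claim 3. ∎
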